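# A Short Proof of the Strong Oracle Property of Sparse Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Zou (2020) proved that folded concave penalized composite quantile regression, computed by local linear approximation from a lasso start, equals the oracle estimator with an explicit high probability. Their proof bounds a discontinuous score at the random oracle estimator. We give a proof that never examines this score. A four-line convexity argument shows that it suffices to bound the loss at $2(p-s)$ deterministic points, where $p$ is the dimension and $s$ the sparsity. One further inequality, proved here from first principles, controls both the lasso and the oracle estimator. We recover the lasso error bound with its original constants and the oracle theorem with a smaller failure probability. The consistency of the two associated information criteria follows from the same inequality.

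## I. Introduction

Least squares is unreliable when the errors of a linear model have heavy tails. Quantile regression [1] needs no error moments, but can be inefficient at a poorly chosen level. Composite quantile regression (CQR, [2]) addresses both problems by fitting one slope vector at several levels.

The high-dimensional theory of CQR considered here is due to Gu and Zou [3]. Their main result, Theorem 2 of [3], is the strong oracle property: the local linear approximation (LLA, [4]) algorithm, started at the lasso, reaches the oracle estimator and stays there. It rests on an error bound for the lasso (their Theorem 1) and leads to consistent tuning (their Theorems 3 and 4).

The established route to such a result is to verify the subgradient condition at the oracle estimator. See [5], [6], [7] for a single quantile. This is laborious because the subgradient is discontinuous and the point is random. In [3], the vertices of a linear program are analyzed to count the zero residuals. A ball is then covered by a net of up to $n^{2(K+s)}$ points, the indicators are bracketed on each cell, and Bernstein's inequality is applied twice. Separate empirical process lemmas, based on Massart's inequality, locate the lasso and the oracle estimator. Convolution smoothing [8], [9] removes the discontinuity, but changes the estimator.

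This article makes two simplifications. First, the entire analysis of the score at the oracle estimator is replaced by an elementary fact about convex functions (Lemma 1) and Hoeffding's inequality at $2(p-s)$ fixed points. Second, the remaining empirical process lemmas are replaced by one lower bound on the loss (Lemma 2). Apart from Jensen's and Markov's inequalities, the only probability inequality we quote is Hoeffding's.

Several ingredients have earlier sources. Lemma 1 is a version of the classical bound on Lagrange multipliers through a Slater point (see, e.g., [10]). Its use in place of the score analysis is, to our knowledge, new. Lemma 2 combines symmetrization and contraction [11], offset Rademacher processes [12], [13], Gaussian linearization of a quadratic form [14], and Maurey's sampling argument [15]. The cone and curvature steps for the lasso follow [3], [16], [17], and the induction over LLA iterations follows [6].

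Section II fixes the notation. Sections III and IV state the results, and Section V discusses the method. The proofs are in Section VI and the appendix.

## II. The Penalized Composite Quantile Model

Let $y_i=\beta_0^*+\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i$ for $1\le i\le n$. The design $\mathbf X=(x_{ij})$ is fixed, with columns $X_1,\dots,X_p$, and $X_0=\mathbf 1_n$. The errors are i.i.d. with distribution function $F$ and density $f$. As in [3], we take $\beta_0^*=0$ without loss of generality. Put
$$
\mathcal A=\{j\ge1:\beta_j^*\neq0\},\qquad s=|\mathcal A|,\qquad M_0=\max_{0\le j\le p}\|X_j\|_2^2/n\ge1 .
$$
For levels $0<\tau_1<\dots<\tau_K<1$, let $\alpha_k^*=F^{-1}(\tau_k)$ and
$$
Q_n(\alpha,\beta)=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-\alpha_k-\mathbf x_i^{\mathrm T}\beta),\qquad \rho_\tau(t)=t\{\tau-I(t<0)\}.
$$
A *lasso solution* at level $\lambda>0$ minimizes $Q_n(\alpha,\beta)+\lambda\|\beta\|_1$. An *oracle solution* minimizes $Q_n$ subject to $\beta_{\mathcal A^c}=0$.

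We describe a parameter by its error $\theta=(\delta,\Delta)=(\alpha-\alpha^*,\beta-\beta^*)$, and write
$$
u_{ik}=\delta_k+\mathbf x_i^{\mathrm T}\Delta,\qquad \|\theta\|_n^2=\frac1{nK}\sum_{i,k}u_{ik}^2 .
$$

## III. Nonasymptotic Analysis of the Penalized Estimators

### A. The lasso penalty

Let $\mathcal C=\{\theta:\|\Delta_{\mathcal A^c}\|_1\le3\|\Delta_{\mathcal A}\|_1+3\|\delta\|_1/K\}$. For $m\ge0$, let $T_m$ consist of $\mathcal A$ and the indices of the $m$ entries of $\Delta_{\mathcal A^c}$ that are largest in absolute value. We use the following conditions from [3].

**(C0)** The density is continuously differentiable, with $f\le\bar f$ and $|f'|\le\bar f'$. For some $\mathcal U_0>0$, we have $f(\alpha_k^*+t)\ge\underline f>0$ for all $k$ and $|t|\le\mathcal U_0$.

**(C1)** $\displaystyle \kappa_m=\inf_{0\ne\theta\in\mathcal C}\frac{\|\theta\|_n^2}{\|\Delta_{T_m}\|_2^2+\|\delta\|_2^2/K}>0.$

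**(C2)** $\displaystyle q=\frac{3\underline f^{3/2}}{8\bar f'}\inf_{0\ne\theta\in\mathcal C}\frac{(K\|\theta\|_n^2)^{3/2}}{n^{-1}\sum_{i,k}|u_{ik}|^3}>0.$

Note that $\kappa_m\le\kappa_0\le1$, where the last inequality follows by taking $\Delta=0$. Define
$$
\omega=32\sqrt{\frac{2M_0(1+\log p)}{n\kappa_0}}\,(\sqrt s+1),\qquad R(\lambda)=\frac8{\underline f}\Big(\omega+\lambda\sqrt{s/\kappa_0}\Big),
$$
$$
p_1(\lambda)=2Ke^{-9n\lambda^2/2}+2pe^{-n\lambda^2/(2M_0)}+e^{-2M_0s(1+\log p)/\kappa_0}.
$$

**Theorem 1** ([3, Theorem 1]). *Assume (C0)–(C2) and the growth condition*
$$
2\omega+2\lambda\sqrt{s/\kappa_0}\le q\sqrt{\underline f/K}. \tag{1}
$$
*With probability at least $1-p_1(\lambda)$, every lasso solution at level $\lambda$ satisfies $\|\hat\alpha-\alpha^*\|_2\le R(\lambda)\sqrt{K/\kappa_m}$ and, for $m\ge1$,*
$$
\|\hat\beta-\beta^*\|_2\le E_m(\lambda):=\frac{R(\lambda)}{\sqrt{\kappa_m}}\sqrt{1+\frac{18s}m+\frac{18}m}.
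$$

### B. Folded concave penalties

We need only two properties of a folded concave penalty $p_\lambda$. For constants $a_1>0$ and $a>a_2>0$,
$$
p_\lambda'(t)\ge a_1\lambda\quad(0\le t\le a_2\lambda),\qquad p_\lambda'(t)=0\quad(t\ge a\lambda). \tag{2}
$$
An LLA iteration from $\tilde\beta$ minimizes $Q_n(\alpha,\beta)+\sum_jp_\lambda'(|\tilde\beta_j|)|\beta_j|$. The signal condition is

**(C3)** $\beta_{\min}:=\min_{j\in\mathcal A}|\beta_j^*|>(a+1)\lambda$.

Put $a_0=\min(1,a_2)$ and $r_0=\beta_{\min}-a\lambda$. Let $\underline\mu$ and $\bar\mu$ be the smallest and largest eigenvalues of $n^{-1}(\mathbf 1_n,\mathbf X_{\mathcal A})^{\mathrm T}(\mathbf 1_n,\mathbf X_{\mathcal A})$. Condition (C1) gives $\underline\mu\ge\kappa_0>0$. Set
$$
V=\max_i(1+\|\mathbf x_{i\mathcal A}\|_2^2),\qquad M_{\mathcal A^c}=\max_{i,\ j\in\mathcal A^c}|x_{ij}|,\qquad M_1=\max_{j\in\mathcal A^c}\frac{\|X_j\|_2^2}n .
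$$
Thus $V$ is the quantity $(s+1)M_{\mathcal A}$ of [3], and $M_1\le\min(M_0,M_{\mathcal A^c}^2)$. As in [3], $\mathcal A$ is nonempty and $M_{\mathcal A^c}>0$.

**Theorem 2.** *Assume (C0)–(C3) and (2). Start the LLA algorithm at a lasso solution whose level $\lambda_0$ satisfies (1), and let $\lambda\ge E_m(\lambda_0)/a_0$ for some $m\ge1$. For any $0<r\le\min(r_0,\mathcal U_0/\sqrt V)$, put*
$$
\pi(r)=2^{(s+1)/2}\exp\Big(-\frac{n\underline f^2\underline\mu r^2}{16K}\Big),\qquad b(r)=\bigg[a_1\lambda-r\sqrt{\frac{\bar f\underline f\,\underline\mu M_1}{2K}}\bigg]_+ .
$$
*With probability at least*
$$
1-p_1(\lambda_0)-\pi(r)-2(p-s)\exp\{-2nb(r)^2/M_1\},
$$
*every oracle solution has support $\mathcal A$, and the minimizers in every LLA iteration are exactly the oracle solutions.*

When the oracle estimator is unique, as it is taken to be in [3], the first and second LLA iterates both equal it. To express the bound in the terms of [3], let $r_*=\sqrt{V\log n/n}$ and
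$$
t(r)=\frac{\underline f\,\underline\mu r^2}{4K}-2r\sqrt{\frac Vn},\qquad p_2(r)=\exp\Big\{-\frac{n\,t(r)_+^2}{32\bar\mu r^2}\Big\},
$$
$$
B=\frac12\Big[a_1\lambda-\frac{K+s}nM_{\mathcal A^c}-\bar fM_{\mathcal A^c}\bar\mu^{1/2}r_*\Big]_+ .
$$

**Corollary 1** ([3, Theorem 2], sharpened). *In the setting of Theorem 2, suppose that $r_*\sqrt V\le\mathcal U_0$. Then its conclusion holds with probability at least*
$$
1-p_1(\lambda_0)-p_2(r_0)-p_2(r_*)-2(p-s)e^{-8nB^2/M_0}.
$$

**Remark 1.** In [3], the last term is replaced by the larger quantity $p_3$. That quantity is $2(p-s)e^{-2nB^2/M_0}$ plus two positive terms carrying the factor $n^{2(K+s)}$. The assumptions $r_0\sqrt V\le\mathcal U_0$ and $\lambda>r_1:=8K(\underline f\,\underline\mu)^{-1}\sqrt{V/n}$ made there are not needed. Nor are general position and the particular form of $\lambda_0$.

**Remark 2.** We have made explicit three points that the statements in [3] leave implicit and that its proofs require.

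1. The bound on $f'$ is two-sided, as used in display (29) of [3].
2. The oracle theorem invokes the lasso theorem at level $\lambda_0$, so it inherits (1).
3. The tail bound $p_2(r)$ comes from Lemma 6 of [3], which requires $t(r)>0$. We therefore write $t(r)_+$, and make no claim for the expression obtained by squaring a negative $t(r_*)$.

Theorem 2 still applies when $t(r_*)<0$. Under the hypotheses of [3] the radius $r_1$ is admissible, and $\pi(r_1)\le e^{-3(s+1)}$ by (10) below.

## IV. Consistency of Tuning Parameter Calibration

Let $\hat Q^\lambda$ and $\hat A_\lambda$ be the loss $Q_n$ and the support of the second LLA iterate at level $\lambda$. With $\nu_n=\log p/n$, the criteria of [3] are
$$
\mathrm{BIC}^{\mathrm H}(\lambda)=\hat Q^\lambda+|\hat A_\lambda|C_n\nu_n,\qquad \mathrm{BIC}^{\mathrm{HL}}(\lambda)=\log(n\hat Q^\lambda)+|\hat A_\lambda|C_n\nu_n .
$$
Each is minimized over $\{\lambda:|\hat A_\lambda|\le J_n\}$, where $J_n>s$. Let $M=\max(1,\max_{i,j}|x_{ij}|)$. Let $\underline\zeta$ be the least eigenvalue of $n^{-1}(\mathbf 1_n,\mathbf X_A)^{\mathrm T}(\mathbf 1_n,\mathbf X_A)$ over all $A\supset\mathcal A$ with $|A|\le2J_n$.

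In this section $F$, the quantile levels, and the constants in (C0) and (2) are fixed. Moreover, $M$ is bounded, $\kappa_s$ and $\underline\zeta$ are bounded away from zero, and $\lambda_0=c\sqrt{\nu_n}$ for a constant $c>\sup_n\sqrt{2M_0}$.

**Theorem 3** ([3, Theorems 3 and 4]). *Assume (C0)–(C2), (2), and (1) at level $\lambda_0$. Suppose that*
$$
s=O(1),\quad p\to\infty,\quad C_n\to\infty,\quad J_n^2\nu_n\to0,\quad C_n\nu_n=o\big(\min(1,\beta_{\min}^2)\big).
$$
*Then $\mathrm{BIC}^{\mathrm H}$ selects the support $\mathcal A$ with probability tending to one. If $\mathbb E|\varepsilon_1|<\infty$, so does $\mathrm{BIC}^{\mathrm{HL}}$.*

**Remark 3.** The hypotheses of [3] imply the last rate condition. They include $C_n\nu_n=o(\beta_{\min}^2)$, and they force $\beta_{\min}\le(1+a)r_0\le(1+a)\mathcal U_0$.

## V. Discussion

The proof of Theorem 2 compares two small quantities. The oracle fit improves on the true parameter by an amount of order $s/n$. A step of length $h$ from the true parameter along an inactive axis raises the loss by an amount of order at most $h^2+h\sqrt{\log p/n}$. Lemma 1 says that any penalty weight exceeding their sum divided by $h$ excludes all inactive variables. Taking $h=\sqrt{s/n}$ gives the threshold $\sqrt{s/n}+\sqrt{\log p/n}$.

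Only values of the loss enter this comparison, so zero residuals and jumps of the score play no role. Lemma 1 holds for any convex loss.

## VI. Proofs

We use Hoeffding's inequality [18] in the following form. If $W_1,\dots,W_n$ are independent and $W_i$ lies in an interval of length $d_i$, then for $t>0$,
$$
\Pr\Big\{\sum_i(W_i-\mathbb EW_i)\ge t\Big\}\le\exp\Big(-2t^2\Big/\sum_id_i^2\Big).
$$

Let $D(\theta)=Q_n(\alpha^*+\delta,\beta^*+\Delta)-Q_n(\alpha^*,\beta^*)$. This function is convex and $D(0)=0$. Integrating the derivative of the check loss, as in Knight's identity [19], gives
$$
D(\theta)=\frac1{nK}\sum_{i,k}\ell_k(\varepsilon_i,u_{ik}),\qquad \ell_k(e,t)=\int_0^t\{I(e\le\alpha_k^*+v)-\tau_k\}\,dv. \tag{3}
$$
The function $\bar\ell_k(t)=\mathbb E\ell_k(\varepsilon_1,t)$ has $\bar\ell_k(0)=\bar\ell_k'(0)=0$ and $\bar\ell_k''(t)=f(\alpha_k^*+t)$. Hence (C0) yields
$$
\frac{\underline ft^2}2-\frac{\bar f'|t|^3}6\le\bar\ell_k(t)\le\frac{\bar ft^2}2\quad(t\in\mathbb R),\qquad \bar\ell_k(t)\ge\frac{\underline ft^2}2\quad(|t|\le\mathcal U_0). \tag{4}
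$$

Write $\Theta_A=\{\theta:\Delta_{A^c}=0\}$ and $D^o=\min_{\Theta_{\mathcal A}}D$. The minimum is attained because $D$ is piecewise linear and bounded below. Let $e_j\in\mathbb R^{K+p}$ be the unit vector of the coordinate $\Delta_j$.

**Lemma 1.** *Let $h,w>0$, and suppose that $D(\pm he_j)<D^o+hw$ for both signs and all $j\in\mathcal A^c$. Then $D(\theta)+w\|\Delta_{\mathcal A^c}\|_1>D^o$ for every $\theta\notin\Theta_{\mathcal A}$.*

*Proof.* Let $d=\|\Delta_{\mathcal A^c}\|_1>0$. The point $v=-(h/d)\sum_{j\in\mathcal A^c}\Delta_je_j$ is a convex combination of the points $\pm he_j$, so $D(v)<D^o+hw$. Since $(h\theta+dv)/(h+d)\in\Theta_{\mathcal A}$, convexity gives
$$
(h+d)D^o\le hD(\theta)+dD(v)<hD(\theta)+dD^o+dhw .
$$
Subtract $dD^o$ and divide by $h$. ∎

**Lemma 2.** *For $\eta,z>0$, consider the inequality*
$$
D(\theta)>\mathbb ED(\theta)-\eta\|\theta\|_n^2-\frac z{n\eta}. \tag{5}
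$$

*(a) For any $A\subset\{1,\dots,p\}$, it holds for all $\theta\in\Theta_A$ outside an event of probability at most $2^{(|A|+1)/2}e^{-z}$.*

*(b) For any $L>0$ and integer $N\ge1$, it holds for all $\theta$ with $\|\Delta\|_1\le L$ outside an event of probability at most $(2p)^N\exp(n\eta^2M_0L^2/N-z)$.*

The proof is given in the appendix.

### Proof of Theorem 1

Write $R=R(\lambda)$. The convex function
$$
G(\theta)=D(\theta)+\lambda(\|\beta^*+\Delta\|_1-\|\beta^*\|_1)\ge D(\theta)+\lambda(\|\Delta_{\mathcal A^c}\|_1-\|\Delta_{\mathcal A}\|_1) \tag{6}
$$
vanishes at $0$ and is nonpositive at the error $\hat\theta$ of any lasso solution.

*Step 1: the cone.* By (3), $\ell_k(\varepsilon_i,t)\ge\psi_{ik}t$, where $\psi_{ik}=I(\varepsilon_i\le\alpha_k^*)-\tau_k$. Both $\psi_{ik}$ and $K^{-1}\sum_k\psi_{ik}$ are centered and lie in intervals of length one. By Hoeffding's inequality, the bounds
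$$
\max_k\Big|\frac1n\sum_i\psi_{ik}\Big|\le\frac{3\lambda}2,\qquad \max_{1\le j\le p}\Big|\frac1{nK}\sum_{i,k}x_{ij}\psi_{ik}\Big|\le\frac\lambda2
$$
fail with probability at most the sum of the first two terms of $p_1(\lambda)$. When they hold, $D(\theta)\ge-3\lambda\|\delta\|_1/(2K)-\lambda\|\Delta\|_1/2$. Then (6) gives $\hat\theta\in\mathcal C$.

*Step 2: the radius.* Consider $\theta\in\mathcal C$ with $\|\theta\|_n=R$. By (C1), $\|\Delta_{\mathcal A}\|_1\le R\sqrt{s/\kappa_0}$ and $\|\delta\|_1/K\le R/\sqrt{\kappa_0}$. Therefore
$$
\|\Delta\|_1\le L:=4(\sqrt s+1)R/\sqrt{\kappa_0}.
$$
Condition (1) says that $R\le4q/\sqrt{K\underline f}$. So (4) and (C2) give
$$
\mathbb ED(\theta)\ge\frac{\underline fR^2}2-\frac{\underline f^{3/2}K^{1/2}R^3}{16q}\ge\frac{\underline fR^2}4=2R\Big(\omega+\lambda\sqrt{s/\kappa_0}\Big). \tag{7}
$$

Let $H=M_0(\sqrt s+1)^2/\kappa_0\ge1$. Apply Lemma 2(b) with
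$$
\eta=\omega/R,\qquad z=n\omega^2=2048H(1+\log p),\qquad N=\lceil32H\rceil\le33H .
$$
Here $n\eta^2M_0L^2/N=16Hz/N\le z/2$. The failure probability is thus at most $\exp\{(33-1024)H(1+\log p)\}$, which is less than the third term of $p_1(\lambda)$.

The two terms subtracted in (5) total $2\omega R$. Hence (5)–(7) give $G(\theta)>0$ for all $\theta\in\mathcal C$ with $\|\theta\|_n=R$. The segment from $0$ to $\hat\theta$ lies in $\mathcal C$, and $G\le0$ on it. It follows that $\|\hat\theta\|_n<R$.

*Step 3: Euclidean norms.* By (C1), $\|\hat\Delta_{T_m}\|_2^2+\|\hat\delta\|_2^2/K\le R^2/\kappa_m$, which gives the bound for $\hat\alpha$. Each entry of $\hat\Delta$ outside $T_m$ has absolute value at most $\|\hat\Delta_{\mathcal A^c}\|_1/m$. Thus
$$
\|\hat\Delta_{T_m^c}\|_2^2\le\frac{\|\hat\Delta_{\mathcal A^c}\|_1^2}m\le\frac{18}m\Big(s\|\hat\Delta_{\mathcal A}\|_2^2+\frac{\|\hat\delta\|_2^2}K\Big)\le\frac{18(s+1)R^2}{m\kappa_m}.
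$$
Adding $\|\hat\Delta_{T_m}\|_2^2$ gives the bound for $\hat\beta$. ∎

### Proof of Theorem 2

We may assume $b=b(r)>0$, since otherwise the probability bound is trivial. Put $\Gamma=\underline f\,\underline\mu r^2/(4K)$.

*Step 1: the oracle fit.* Let $\theta\in\Theta_{\mathcal A}$ with $\|\theta\|_2\le r$. Then $|u_{ik}|\le r\sqrt V\le\mathcal U_0$, so $\mathbb ED(\theta)\ge\underline f\|\theta\|_n^2/2$ by (4). Also $\|\theta\|_n^2\ge\underline\mu\|\theta\|_2^2/K$. Apply Lemma 2(a) with $\eta=\underline f/4$ and $z=n\eta\Gamma$. Outside an event of probability at most $\pi(r)$, all such $\theta$ satisfy
$$
D(\theta)>\frac{\underline f\,\underline\mu}{4K}\|\theta\|_2^2-\Gamma . \tag{8}
$$
The right side vanishes when $\|\theta\|_2=r$. On the other hand, $D\le0$ on the segment from $0$ to any oracle error $\hat\theta^o$. Therefore $\|\hat\theta^o\|_2<r$, and (8) gives $D^o>-\Gamma$.

*Step 2: the inactive axes.* Choose $h>0$ with $\bar fM_1h^2/2=\Gamma$, so that $b=a_1\lambda-2\Gamma/h$. For $j\in\mathcal A^c$, (4) gives $\mathbb ED(\pm he_j)\le\Gamma$. By (3), the contribution of observation $i$ to $D(\pm he_j)$ lies in an interval of length $h|x_{ij}|/n$. By Hoeffding's inequality, outside an event of probability at most $2(p-s)e^{-2nb^2/M_1}$, all $2(p-s)$ of these values are less than $\Gamma+hb$. Together with Step 1, this gives
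$$
D(\pm he_j)-D^o<2\Gamma+hb=ha_1\lambda\qquad(j\in\mathcal A^c). \tag{9}
$$

*Step 3: the iterations.* Call $\tilde\beta$ *good* if $|\tilde\beta_j|\ge a\lambda$ on $\mathcal A$ and $|\tilde\beta_j|\le a_2\lambda$ on $\mathcal A^c$. By (2), a good vector produces weights that vanish on $\mathcal A$ and are at least $a_1\lambda$ on $\mathcal A^c$. After subtraction of $Q_n(\alpha^*,\beta^*)$, its LLA objective equals $D$ on $\Theta_{\mathcal A}$. By (9) and Lemma 1, this objective exceeds $D^o$ everywhere else. Its minimizers are therefore exactly the oracle solutions.

By Theorem 1, outside an event of probability at most $p_1(\lambda_0)$, the initial lasso solution is within $a_0\lambda$ of $\beta^*$ in every coordinate. It is then good by (C3). Every oracle solution is good and has support $\mathcal A$, because $\|\hat\theta^o\|_2<r\le\beta_{\min}-a\lambda$. Induction on the iterations completes the proof. ∎

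### Proof of Corollary 1

Apply Theorem 2 with $r=\min(r_0,r_*)$. Since $\underline f\le\bar f$, $\underline\mu\le\bar\mu$ and $M_1\le M_{\mathcal A^c}^2$, we have $b(r)\ge2B$. Hence $2nb(r)^2/M_1\ge8nB^2/M_0$.

If $t(r)<0$, then $p_2(r)=1$ and there is nothing to prove. Otherwise $y=\sqrt n\,\underline f\,\underline\mu r/(4K)$ satisfies $y\ge2\sqrt V$, and $p_2(r)=\exp\{-(y-2\sqrt V)^2/(32\bar\mu)\}$. Taking the trace of the matrix that defines $\underline\mu$ gives $V\ge(s+1)\underline\mu$. Consequently
$$
\frac{n\underline f^2\underline\mu r^2}{16K}=\frac{Ky^2}{\underline\mu}\ge\frac{(y-2\sqrt V)^2+4V}{\underline\mu}\ge\frac{(y-2\sqrt V)^2}{\bar\mu}+4(s+1). \tag{10}
$$
Thus $\pi(r)\le p_2(r)\le p_2(r_0)+p_2(r_*)$. ∎

### Proof of Theorem 3

Apply Theorem 2 with $m=s$, $r=\sqrt{\nu_n}$ and $\lambda=C\sqrt{\nu_n}$ for a large constant $C$. Its hypotheses hold for large $n$, because $E_s(\lambda_0)=O(\sqrt{\nu_n})$ and $\sqrt{\nu_n}=o(\min(1,\beta_{\min}))$. Each failure term is $O(p^{-c'})$ for some $c'>0$. So, with probability tending to one, some candidate has support $\mathcal A$ and $D\le0$.

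Put $\phi(d)=d$ for $\mathrm{BIC}^{\mathrm H}$, and $\phi(d)=\log\{1+d/Q_n(\alpha^*,\beta^*)\}$ for $\mathrm{BIC}^{\mathrm{HL}}$. It suffices to prove
$$
\phi(D(\theta))+(|S|-s)C_n\nu_n>0 \tag{11}
$$
whenever $\beta^*+\Delta$ has support $S\ne\mathcal A$ with $|S|\le J_n$. If $\mathbb E|\varepsilon_1|<\infty$, then $Q_n(\alpha^*,\beta^*)$ converges in probability to a finite positive limit. In both cases we may therefore assume that $\phi$ is increasing and that $\phi(d)/d$ lies between two positive constants on a fixed neighborhood of zero.

Apply Lemma 2(a) to every nonempty $A$, with $\eta=\underline f/4$ and $z=3|A|\log p$. The total failure probability is at most $\sum_{d\ge1}(2/p^2)^d\to0$. Now take $A=S\cup\mathcal A$ and $\varrho=\mathcal U_0/(M\sqrt{|A|+1})$. For large $n$ and all $\theta\in\Theta_A$,
$$
D(\theta)\ge\frac{\underline f\,\underline\zeta}{4K}\min(\|\theta\|_2,\varrho)^2-\frac{12|A|\nu_n}{\underline f}. \tag{12}
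$$
Indeed, for $\|\theta\|_2\le\varrho$ this follows exactly as (8) did. At $\|\theta\|_2=\varrho$ the right side is positive for all $|A|\le2J_n$, since $J_n^2\nu_n\to0$. Convexity and $D(0)=0$ then extend the bound outward along rays.

If $|S|>s$, then $|A|\le(2s+1)(|S|-s)$. The term subtracted in (12) is then both $o(1)$ and $o\{(|S|-s)C_n\nu_n\}$, uniformly in $S$. This proves (11).

If $|S|\le s$, then $S$ omits an active index, so $\|\theta\|_2\ge\beta_{\min}$. Also $|A|\le2s$, so $\varrho$ is bounded away from zero. By (12), $D(\theta)$, and hence $\phi(D(\theta))$, is at least a positive constant times $\min(1,\beta_{\min}^2)$. This dominates $sC_n\nu_n$, and (11) follows again. ∎

## Appendix: Proof of Lemma 2

In case (a), let $U\subset\mathbb R^n$ be the column span of $(\mathbf 1_n,\mathbf X_A)$. In case (b), let $U=\{t\mathbf 1_n+\mathbf X\Delta:t\in\mathbb R,\ \|\Delta\|_1\le L\}$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the errors. Define
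$$
Z_k=\sup_{u\in U}\Big[\eta\sum_i\{\bar\ell_k(u_i)-\ell_k(\varepsilon_i,u_i)\}-\eta^2\|u\|_2^2\Big],\qquad Z=\sup_{u\in U}\big[\eta\sigma^{\mathrm T}u-\eta^2\|u\|_2^2\big].
$$
If (5) fails for some $\theta$ in the stated set, then $K^{-1}\sum_kZ_k\ge z$. By Markov's and Jensen's inequalities, this has probability at most $e^{-z}\max_k\mathbb Ee^{Z_k}$. We show that $\mathbb Ee^{Z_k}\le\mathbb Ee^Z$, and then bound $\mathbb Ee^Z$.

*Comparison with signs.* By continuity and monotone convergence, we may take $U$ finite in this step. We replace $\bar\ell_k(u_i)-\ell_k(\varepsilon_i,u_i)$ by $\sigma_iu_i$, one index $i$ at a time. Condition on the variables with other indices, and collect all other terms into a function $\Phi(u)$.

Let $\varepsilon'$ be an independent copy of $\varepsilon_i$, and put $g(t)=\eta\{\ell_k(\varepsilon',t)-\ell_k(\varepsilon_i,t)\}$. By (3), $g$ is $\eta$-Lipschitz and $g(0)=0$. Moreover, $g$ and $-g$ have the same law. Set
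$$
g_\pm=\max_u\{\Phi(u)\pm g(u_i)\},\qquad \gamma_\pm=\max_u\{\Phi(u)\pm\eta u_i\},\qquad\gamma=\max(\gamma_+,\gamma_-).
$$
By Jensen's inequality in $\varepsilon'$, the conditional exponential moment before the replacement is at most $\mathbb Ee^{g_+}=\frac12\mathbb E(e^{g_+}+e^{g_-})$. After the replacement it equals $\frac12(e^{\gamma_+}+e^{\gamma_-})$. The properties of $g$ give
$$
g_\pm\le\gamma,\qquad g_++g_-\le\max_{u,v\in U}\{\Phi(u)+\Phi(v)+\eta|u_i-v_i|\}=\gamma_++\gamma_- .
$$
Expanding $(e^\gamma-e^{g_+})(e^\gamma-e^{g_-})\ge0$, we obtain
$$
e^{g_+}+e^{g_-}\le e^\gamma+e^{g_++g_--\gamma}\le e^{\gamma_+}+e^{\gamma_-}.
$$
No replacement decreases the exponential moment, so $\mathbb Ee^{Z_k}\le\mathbb Ee^Z$.

*Case (a).* For a subspace of dimension $d$ with orthogonal projection $P$, completing the square gives $Z=\|P\sigma\|_2^2/4$. Let $\xi\sim N(0,I_n)$ be independent of $\sigma$. Since $\cosh t\le e^{t^2/2}$,
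$$
\mathbb Ee^{\|P\sigma\|_2^2/4}=\mathbb Ee^{\sigma^{\mathrm T}P\xi/\sqrt2}\le\mathbb Ee^{\|P\xi\|_2^2/4}=2^{d/2}. \tag{13}
$$
As $d\le|A|+1$, this proves (a).

*Case (b).* Fix $\sigma$ and $u=t\mathbf 1_n+\mathbf X\Delta\in U$. Draw $Y_1,\dots,Y_N$ independently, each equal to $\|\Delta\|_1\operatorname{sgn}(\Delta_j)X_j$ with probability $|\Delta_j|/\|\Delta\|_1$. If $\Delta=0$, take them all to be zero. The vector $\tilde u=t\mathbf 1_n+N^{-1}\sum_lY_l$ has mean $u$, and $\mathbb E_Y\|\tilde u\|_2^2\le\|u\|_2^2+nM_0L^2/N$.

The vector $\tilde u$ always lies in one of at most $p^N$ subspaces, each spanned by $\mathbf 1_n$ and $N$ columns of $\mathbf X$, with repetition allowed. Letting $P$ range over their projections, we get
$$
\eta\sigma^{\mathrm T}u-\eta^2\|u\|_2^2\le\mathbb E_Y\big[\eta\sigma^{\mathrm T}\tilde u-\eta^2\|\tilde u\|_2^2\big]+\frac{n\eta^2M_0L^2}N\le\max_P\frac{\|P\sigma\|_2^2}4+\frac{n\eta^2M_0L^2}N .
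$$
Take the supremum over $u$, exponentiate, and bound the maximum by a sum. By (13),
$$
\mathbb Ee^Z\le p^N2^{(N+1)/2}e^{n\eta^2M_0L^2/N}\le(2p)^Ne^{n\eta^2M_0L^2/N}.
$$
This proves (b). ∎
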